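# A Short Proof of Convergence for Dynamic Tolling in Arc-based Traffic Assignment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive tolls aim to steer travelers toward socially optimal traffic loads while the travelers are still learning. Chiu, Maheshwari, Su, and Sastry showed that, in an arc-based traffic assignment model, marginal toll updates and perturbed best responses converge to a neighborhood of the social optimum. Their proof assumes affine latencies and sufficiently faster learning at downstream nodes, and it relies on two-timescale stochastic approximation. Under these assumptions, we give an elementary discrete-time proof based on one entropy identity and one Lyapunov function. When the learning steps and the ratio of toll steps to learning steps are small, the proof also shows that the mean squared error decays geometrically to zero. We then show by example that the condition on the learning rates cannot simply be dropped.

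## I. INTRODUCTION

Congestion pricing charges drivers for the delay they impose on others. In an *arc-based* traffic assignment model (TAM), drivers respond to these charges by choosing an outgoing arc at each node [1], [2], [3]. Since they learn gradually, a toll that adapts to observed flows must be analyzed together with their learning process.

Chiu et al. [4] carried out this analysis for affine latencies. Their main result [4, Theorem 3] bounds the limiting mean squared error of the arc selections and tolls by $O(\mu+\gamma/\mu)$, where $\mu$ and $\gamma$ are the step sizes of the travelers and the tolls. The proof differentiates the equilibrium with respect to the toll and establishes the stability of two differential equations. It then verifies boundedness and Lipschitz conditions in order to apply Borkar's two-timescale theory [5].

Several works address related dynamics. Maheshwari et al. introduced the toll update on parallel links [6] and later extended it to general games with decreasing step sizes [7], using two-timescale theory in both cases. Bagchi and Boyles obtained an asymptotic linear rate for successive averages in logit traffic assignment [8]. Jeng and Martins combined a potential gap with a Bregman divergence to prove stability of continuous-time population dynamics under smoothed payoffs [9]. Their learning rules are noise-free and act on whole strategies rather than node by node. The work closest to ours remains [4], and we know of no other proof of its main theorem.

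In this work, we prove that theorem directly from the discrete updates, in two steps:

1. One round of learning contracts, in expectation, the relative entropy between the arc selections and their current perturbed best response.
2. This contraction controls the one-step change of a single Lyapunov function: the relative entropy to the optimum plus half a weighted squared error in the arc costs.

No differential equation, stochastic approximation theorem, or regularity of the equilibrium map is needed. The only outside results used are Pinsker's inequality and, for the existence of the optimum, Brouwer's fixed point theorem.

Some ingredients are classical. Our entropy identity is the variational principle for logit assignment [1], [2], combined with the three-point identity for Bregman divergences [10]. The gap to the perturbed best response appears as a Lyapunov function in Hofbauer and Sandholm [11]. Combining fast and slow Lyapunov functions is standard in singular perturbation theory [12], and ours is assembled from the two in [4] (Remark 1).

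Section II describes the model, and Section III identifies the optimal toll. Section IV proves convergence. Section V gives a counterexample for unrestricted learning rates, on which the convergence proof does not depend. Section VI concludes.

*Notation:* We write $\|\cdot\|$ for the Euclidean norm. For probability vectors $u,v$ with $v>0$, let $\mathrm{KL}(u\|v):=\sum_k u_k\ln(u_k/v_k)$, with $0\ln0=0$. This function is convex in $u$, and Pinsker's inequality gives $\|u-v\|^2\le2\,\mathrm{KL}(u\|v)$.

## II. SETUP

Let $A_O$ be the arc set of a traffic network. Travelers move on its *condensed DAG* (CoDAG) representation $G=(I,A)$ [3]. We use only the following facts: $G$ is finite and acyclic, every node lies on a route from the origin $o$ to the destination $d$, and each $a\in A$ is a copy of an arc $[a]\in A_O$. Arc $a$ runs from $i_a$ to $j_a$. The arcs entering and leaving node $i$ form the sets $A_i^-$ and $A_i^+$.

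A *policy* $\xi$ assigns a probability vector $\xi_i=(\xi_a)_{a\in A_i^+}$ to each node $i\ne d$. The policies form a compact convex set $\Xi$. Given the demand $g_o>0$, a policy determines node flows $x$, CoDAG arc flows $w$, and original arc flows $y$ by

$$x_o=g_o,\qquad w_a=x_{i_a}\xi_a,\qquad x_i=\sum_{a\in A_i^-}w_a\quad(i\ne o),\qquad y_e=\sum_{a:[a]=e}w_a .$$

These flows are polynomials in $\xi$, so they are Lipschitz on $\Xi$.

### A. Cost Model

Each arc $e\in A_O$ has a toll $p_e$ and a latency $s_e(y_e)$, where $s_e$ is nondecreasing, convex, and continuously differentiable. The vector of arc costs is $s(y)+p$.

Fix $\beta>0$. For any cost vector $c\in\mathbb R^{A_O}$, the costs-to-go are defined backward from $\varphi_d=0$ by

$$z_a=c_{[a]}+\varphi_{j_a},\qquad \varphi_i=-\frac1\beta\ln\sum_{a\in A_i^+}\exp(-\beta z_a).$$

The *perturbed best response* to $c$ is the logit policy

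$$\pi_a(c):=\exp\big(-\beta(z_a-\varphi_{i_a})\big),\tag{1}$$

which is positive and continuous in $c$.

### B. CoDAG Equilibrium

**Definition 1.** A *CoDAG equilibrium* at the toll $p$ is a policy satisfying $\xi=\pi(s(y(\xi))+p)$. We denote it by $\bar\xi^\beta(p)$.

### C. Social Optimality

**Definition 2.** A policy is *perturbed socially optimal* if it minimizes

$$S(\xi):=\sum_{e\in A_O}y_es_e(y_e)+H(\xi),\qquad\text{where}\quad H(\xi):=\frac1\beta\sum_{a\in A}w_a\ln\xi_a .$$

Every feasible flow is induced by a policy, so these are the definitions of [4], expressed in terms of policies.

## III. OPTIMAL TOLL: EXISTENCE AND UNIQUENESS

We first recover the limit point identified in [4, Theorems 1 and 2].

**Theorem 1.** *For the latencies of Section II, the equilibrium $\bar\xi^\beta(p)$ exists and is unique for every $p$. Exactly one toll $\bar p$ satisfies*

$$\bar p_e=\bar y_e\,s_e'(\bar y_e)\quad\forall e\in A_O,\qquad\text{where }\bar y=y(\bar\xi^\beta(\bar p)).\tag{2}$$

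*The policy $\bar\xi:=\bar\xi^\beta(\bar p)$ is perturbed socially optimal.*

To prove Theorem 1, define the relative entropy of a policy $\xi$ with respect to a positive policy $\zeta$ by

$$D(\xi\|\zeta):=\frac1\beta\sum_{a\in A}w_a(\xi)\ln\frac{\xi_a}{\zeta_a}=\frac1\beta\sum_{i\ne d}x_i(\xi)\,\mathrm{KL}(\xi_i\|\zeta_i)\ \ge0 .\tag{3}$$

For positive $\xi$, it vanishes only if $\xi=\zeta$.

**Lemma 1.** *For all policies $\xi,\tilde\xi$ and cost vectors $c,\tilde c$, with $\pi=\pi(c)$ and $\tilde\pi=\pi(\tilde c)$,*

$$D(\xi\|\pi)=H(\xi)+c^\top y(\xi)-g_o\varphi_o(c),\tag{4}$$

$$(c-\tilde c)^\top\big(y(\xi)-y(\tilde\xi)\big)=D(\xi\|\pi)-D(\xi\|\tilde\pi)-D(\tilde\xi\|\pi)+D(\tilde\xi\|\tilde\pi).\tag{5}$$

*Proof.* By (1), $-\beta^{-1}\ln\pi_a=c_{[a]}+\varphi_{j_a}-\varphi_{i_a}$. Multiply by $w_a(\xi)$ and sum over $a$. By conservation of flow, the $\varphi$ terms add up to $-g_o\varphi_o$, which gives (4). Substituting (4) into each term on the right of (5) gives the left side. ∎

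*Proof of Theorem 1.* Let $f(y)=(f_e(y_e))_e$, with each $f_e$ continuous and nondecreasing. The continuous self-map $\xi\mapsto\pi(f(y(\xi)))$ of the compact convex set $\Xi$ has a fixed point by Brouwer's theorem. If $\xi,\tilde\xi$ are fixed points with flows $y,\tilde y$, then (5) gives

$$0\le(f(y)-f(\tilde y))^\top(y-\tilde y)=-D(\xi\|\tilde\xi)-D(\tilde\xi\|\xi),$$

so $\xi=\tilde\xi$.

The choice $f=s+p$ yields $\bar\xi^\beta(p)$. The choice $f_e(t)=s_e(t)+ts_e'(t)$ yields a policy $\bar\xi$ with flow $\bar y$. If a toll satisfies (2), its equilibrium is a fixed point for the second choice and hence equals $\bar\xi$. The toll must then be $(\bar y_es_e'(\bar y_e))_e$. Conversely, $\bar\xi$ is the equilibrium at this toll.

Finally, let $\bar c:=s(\bar y)+\bar p$, so that $\bar\xi=\pi(\bar c)$. Convexity of $t\mapsto ts_e(t)$ and (4) give

$$S(\xi)-S(\bar\xi)\ge\bar c^\top(y(\xi)-\bar y)+H(\xi)-H(\bar\xi)=D(\xi\|\bar\xi)\ge0.\qquad∎$$

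## IV. DYNAMICS AND CONVERGENCE

### A. Discrete-time Dynamics

As in [4], the convergence analysis concerns affine latencies.

**Assumption 1.** $s(y)=\theta_0+\Theta y$, where $\theta_0>0$ and $\Theta$ is diagonal with positive diagonal entries.

In particular, $\bar p=\Theta\bar y$. Fix rates $K_i>0$, a positive initial policy $\xi[0]$, and an initial toll $P[0]$. The *step sizes* are a number $\gamma\in(0,1)$ and independent random variables $\eta_i[n]\in[0,\bar\mu]$ with mean $\mu>0$, where $\bar\mu\max_{i\ne d}K_i<1$. With $y[n]:=y(\xi[n])$ and $c[n]:=s(y[n])+P[n]$, the dynamics of [4] are

$$\xi_i[n+1]=\xi_i[n]+\eta_i[n+1]K_i\big(\pi_i(c[n])-\xi_i[n]\big),\tag{6}$$

$$P[n+1]=P[n]+\gamma\big(\Theta y[n]-P[n]\big).\tag{7}$$

Both updates are convex combinations. Thus $P[n]$ stays in the convex hull of $P[0]$ and $\Theta y(\Xi)$. It follows that $c[n]$ stays in a fixed compact set, on which $\pi$ is bounded away from zero. By (6), there is a constant $\sigma\in(0,1]$, independent of the step sizes, such that

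$$\xi_a[n]\ge\sigma\qquad\forall a\in A,\ n\ge0.\tag{8}$$

**Assumption 2.** For some such $\sigma$, we have $K_{i_a}<\sigma K_{j_a}$ on every arc $a$ with $j_a\neq d$.

This assumption follows from the rate condition under which [4] proves its theorem. That condition, stated in its Lemma 5 and made precise in its Appendix B, is

$$K_i>\frac{g_o}{C_w}\max_{a\in A_i^-}K_{i_a},$$

where $C_w$ is a uniform lower bound on the arc flows. Since $w_a\le g_o\xi_a$, we may take $\sigma=C_w/g_o$. The statement of [4, Theorem 3] does not repeat the condition, but Section V shows that the theorem fails for unrestricted rates.

### B. Convergence Results

Define the error

$$\mathcal E[n]:=\|\xi[n]-\bar\xi^\beta(\bar p)\|^2+\|P[n]-\bar p\|^2 .$$

Constants below may depend on the network, latencies, demand, $\beta$, $K$, $\sigma$, and the initial state. They do not depend on $n$ or on the step sizes. The value of $C$ may change from line to line.

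**Theorem 2.** *Under Assumptions 1 and 2, there are constants $C,\varepsilon_0>0$ such that:*

*(a) If $\bar\mu+\gamma/\mu\le\varepsilon_0$, then $\mathbb E\,\mathcal E[n]\le C(1-\gamma)^n$ for all $n$.*

*(b) For all step sizes and all $\delta>0$,*

$$\limsup_{n\to\infty}\mathbb E\,\mathcal E[n]\le C\Big(\bar\mu+\frac\gamma\mu\Big),\qquad \limsup_{n\to\infty}\mathbb P(\mathcal E[n]\ge\delta)\le\frac C\delta\Big(\bar\mu+\frac\gamma\mu\Big).$$

Part (b) gives the bounds $O(\mu+\gamma/\mu)$ and $O(\mu/\delta+\gamma/(\delta\mu))$ of [4, Theorem 3], with implied constant $C\bar\mu/\mu$. The ratio $\bar\mu/\mu$ also enters the proof in [4], through the bound on the martingale differences in its Lemma 7.

To prove Theorem 2, we study a single step. We drop the index $n$, mark time $n+1$ by a superscript $+$, and write $\mathbb E_n$ for expectation given the history up to time $n$. Let $\pi:=\pi(c)$ and $\|v\|_*^2:=v^\top\Theta^{-1}v$, and set

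$$\Gamma:=D(\xi\|\pi),\qquad V:=D(\xi\|\bar\xi)+\tfrac12\|c-\bar c\|_*^2 .$$

We first show that learning contracts the gap $\Gamma$ when $\pi$ is held fixed (Lemma 2). We then relate this contraction to the change in $V$ (Lemma 3).

**Lemma 2.** *Under Assumption 2, there is a constant $\kappa>0$ such that $\mathbb E_nD(\xi^+\|\pi)\le(1-\kappa\mu)\Gamma$.*

*Proof.* Let $L_o:=0$ and $L_i:=\sigma^{-1}\max_{a\in A_i^-}K_{i_a}$ for $i\ne o,d$. By Assumption 2, $\kappa:=\min_{i\ne d}(K_i-L_i)>0$. We claim that

$$\mathbb E_nx_i^+\le\frac{x_i}{1-\mu L_i}\qquad\forall i\ne d.\tag{9}$$

This holds at $o$, and we proceed in topological order. Note that $x_j^+$ depends only on the updates strictly upstream of $j$, so it is conditionally independent of $\xi_j^+$.

Consider an arc $a$ from $j$ to $i$, and put $t:=\mu K_j$, so that $t\le t/\sigma\le\mu L_i<1$. The induction hypothesis gives $\mathbb E_nx_j^+\le x_j/(1-t)$, and (8) gives $\pi_a\le1\le\xi_a/\sigma$. Hence

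$$\mathbb E_nw_a^+\le\frac{x_j}{1-t}\Big(1-t+\frac t\sigma\Big)\xi_a=w_a\Big(1+\frac{t/\sigma}{1-t}\Big)\le w_a\Big(1+\frac{\mu L_i}{1-\mu L_i}\Big)=\frac{w_a}{1-\mu L_i}.$$

Summing over $a\in A_i^-$ proves (9).

By (6) and convexity, $\mathbb E_n\mathrm{KL}(\xi_i^+\|\pi_i)\le(1-\mu K_i)\,\mathrm{KL}(\xi_i\|\pi_i)$. By independence and (9), the $i$-th term of (3) is therefore multiplied in expectation by at most

$$\frac{1-\mu K_i}{1-\mu L_i}\le1-\mu(K_i-L_i)\le1-\kappa\mu.\qquad∎$$

**Lemma 3.** *Under Assumption 1,*

$$V^+\le(1-2\gamma)V+D(\xi^+\|\pi)-(1-2\gamma)\Gamma+\tfrac12\|c^+-c\|_*^2 .$$

*Proof.* Since $c-\bar c=\Theta(y-\bar y)+P-\Theta\bar y$, the toll update (7) gives

$$c^+-c=\Theta(y^+-y)+2\gamma\,\Theta(y-\bar y)-\gamma(c-\bar c).\tag{10}$$

Expanding the square in $V^+$, we obtain

$$\begin{aligned}V^+-V={}&\big[D(\xi^+\|\bar\xi)-D(\xi\|\bar\xi)+(c-\bar c)^\top(y^+-y)\big]\\&+2\gamma\big[(c-\bar c)^\top(y-\bar y)-\tfrac12\|c-\bar c\|_*^2\big]+\tfrac12\|c^+-c\|_*^2 .\end{aligned}$$

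Apply (5) with $\tilde c=\bar c$, so that $\tilde\pi=\bar\xi$. For the pair $(\xi^+,\xi)$, it shows that the first bracket equals $D(\xi^+\|\pi)-\Gamma$. For the pair $(\xi,\bar\xi)$, it shows that the second bracket equals $\Gamma-V-D(\bar\xi\|\pi)$, which is at most $\Gamma-V$. ∎

*Proof of Theorem 2.* By (8), every node flow is at least $g_o\sigma^{|I|}$. Pinsker's inequality and (3) then give

$$\|\xi-\pi\|^2\le C\Gamma,\qquad\|\xi-\bar\xi\|^2\le CV .$$

Since $y(\cdot)$ is Lipschitz, $\|y-\bar y\|^2\le CV$. Since $P-\bar p=(c-\bar c)-\Theta(y-\bar y)$, we also have $\mathcal E\le CV$.

Next, (6) and $\mathbb E\,\eta_i^2\le\bar\mu\mu$ give $\mathbb E_n\|y^+-y\|^2\le C\bar\mu\mu\,\Gamma$. By (10), there is thus a constant $C_1\ge1$ with

$$\tfrac12\,\mathbb E_n\|c^+-c\|_*^2\le C_1\big(\bar\mu\mu\,\Gamma+\gamma^2V\big).$$

Combining this with Lemmas 2 and 3 yields

$$\mathbb E_nV^+\le(1-2\gamma+C_1\gamma^2)\,V-\mu\Big(\kappa-C_1\bar\mu-\frac{2\gamma}\mu\Big)\Gamma .\tag{11}$$

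Set $\varepsilon_0:=\min\{1,\kappa\}/(C_1+2)$, and suppose that $\bar\mu+\gamma/\mu\le\varepsilon_0$. Then the last parenthesis in (11) is nonnegative. Also $\gamma\le\varepsilon_0\mu\le\varepsilon_0$, so $C_1\gamma\le1$. Hence $\mathbb E_nV^+\le(1-\gamma)V$. Iterating and using $\mathcal E\le CV$ proves (a).

For (b), recall that the iterates stay in a fixed compact set, so $\mathcal E[n]\le B$ for a constant $B$. If $\bar\mu+\gamma/\mu\le\varepsilon_0$, the limit superior is zero by (a). Otherwise, it is at most $B\le(B/\varepsilon_0)(\bar\mu+\gamma/\mu)$. Markov's inequality gives the probability bound. ∎

**Remark 1.** The two Lyapunov functions of [4] are the potential $F(\xi,p)=(\theta_0+p)^\top y+\frac12y^\top\Theta y+H(\xi)$ and $\frac12\|p-\bar p\|_*^2$. By (4),

$$V=F(\xi,P)-F(\bar\xi,P)+\tfrac12\|P-\bar p\|_*^2 .$$

Comparing with the fixed policy $\bar\xi$ removes the need to track the moving equilibrium $\bar\xi^\beta(P[n])$.

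**Remark 2.** Random toll steps are also mentioned in [4]. Suppose they are independent of each other and of the $\eta_i[n]$, lie in $[0,\bar\gamma]\subset[0,1)$, and have mean $\gamma>0$. Then (11) holds with $\bar\gamma\gamma$ in place of $\gamma^2$, and Theorem 2 holds with $\bar\gamma/\mu$ in place of $\gamma/\mu$.

## V. A COUNTEREXAMPLE FOR UNRESTRICTED RATES

Assumption 2 enters only through Lemma 2, where it keeps the flow into a node from growing faster than that node learns. Without it, the dynamics can oscillate forever.

**Proposition 1.** *There exist an acyclic network with eight nodes satisfying Assumption 1, a parameter $\beta$, rates $K_i>0$, and a positive policy $\xi[0]$ with the following property. If $P[0]=\bar p$ and $\eta_i[n]\equiv\mu$, then $\limsup_n\mathcal E[n]\ge1/4$ whenever $\mu$ and $\gamma/\mu$ are sufficiently small.*

The example is a relaxation oscillator, in which a fast origin repeatedly switches between two slowly adapting branches. The Appendix gives the construction and proof.

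## VI. CONCLUSION AND FUTURE WORK

For affine latencies and rates satisfying Assumption 2, the convergence theorem of [4] follows from the one-step inequality (11). For small $\bar\mu$ and $\gamma/\mu$, the same inequality gives geometric mean-square convergence to the exact optimum, because the noise in (6) vanishes there.

Two questions are not settled here: (1) whether global convergence holds when all $K_i$ are equal, as in the simulations of [4], and (2) whether a similarly short argument covers non-affine latencies.

## REFERENCES

[1] T. Akamatsu, "Decomposition of path choice entropy in general transport networks," *Transportation Science*, vol. 31, 1997.

[2] J.-B. Baillon and R. Cominetti, "Markovian traffic equilibrium," *Mathematical Programming*, vol. 111, 2008.

[3] C.-Y. Chiu, C. Maheshwari, P.-Y. Su, and S. Sastry, "Arc-based traffic assignment: Equilibrium characterization and learning," *IEEE Conference on Decision and Control*, 2023, pp. 7751–7758.

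[4] C.-Y. Chiu, C. Maheshwari, P.-Y. Su, and S. Sastry, "Dynamic tolling in arc-based traffic assignment models," arXiv:2307.05466, 2023.

[5] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

[6] C. Maheshwari, K. Kulkarni, M. Wu, and S. Sastry, "Dynamic tolling for inducing socially optimal traffic loads," arXiv:2110.08879, 2021.

[7] C. Maheshwari, K. Kulkarni, M. Wu, and S. Sastry, "Adaptive incentive design with learning agents," arXiv:2405.16716, 2024.

[8] D. Bagchi and S. D. Boyles, "Spectral analysis of the logit mapping and implications for stochastic user equilibrium algorithms," arXiv:2605.21843, 2026.

[9] T. Jeng and N. C. Martins, "Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov," arXiv:2610.04086, 2026.

[10] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM Journal on Optimization*, vol. 3, 1993.

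[11] J. Hofbauer and W. H. Sandholm, "Evolution in games with randomly disturbed payoffs," *Journal of Economic Theory*, vol. 132, 2007.

[12] A. Saberi and H. Khalil, "Quadratic-type Lyapunov functions for singularly perturbed systems," *IEEE Transactions on Automatic Control*, vol. 29, 1984.

## APPENDIX

Here we prove Proposition 1. Let $\varepsilon>0$ be small. The symbols $O(\cdot)$ and $o(1)$ refer to $\varepsilon\to0$ and are uniform in all other quantities. The letter $k$ denotes positive absolute constants.

### A. The Network

Let $g_o=1$. Five nodes each have an *up* arc and a *down* arc, with the following endpoints:

| Node | $o$ | $1$ | $2$ | $3$ | $4$ |
|---|---|---|---|---|---|
| Up | $1$ | $2$ | $r_+$ | $r_+$ | $r_+$ |
| Down | $3$ | $r_-$ | $r_-$ | $4$ | $r_-$ |

Two *exit arcs* $(r_\pm,d)$ complete the network, which is acyclic and serves as its own DAG representation. The exit arcs have latency slope $1/2$, and all other arcs have a small slope $\theta>0$. The intercepts are $2+\varepsilon$ on $(1,r_-)$ and $(3,r_+)$, $1+2\varepsilon$ on $(2,r_-)$ and $(4,r_+)$, and $1$ elsewhere.

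The network has a mirror symmetry that exchanges $1\leftrightarrow3$, $2\leftrightarrow4$, $r_+\leftrightarrow r_-$, and up with down. By uniqueness, $\bar p$ equals $1/4$ on both exit arcs.

Let $m_i$ and $\pi_i$ now denote the probabilities of the up arc at $i$ under $\xi$ and $\pi$. The flow on $(r_+,d)$ is

$$v=m_oU+(1-m_o)Z,\qquad U:=m_1m_2,\qquad Z:=1-(1-m_3)(1-m_4).$$

Starting from $P[0]=\bar p$, the tolls on $(r_+,d)$ and $(r_-,d)$ keep the form $q/2$ and $(1-q)/2$, and all other tolls stay in $[0,\theta]$. The cost of $(r_+,d)$ minus that of $(r_-,d)$ is $u:=v+q-1$.

As $\beta\to\infty$ and $\theta\to0$, the cost-to-go of the up arc minus that of the down arc converges uniformly. The limits at nodes $2$, $1$, and $o$ are, respectively,

$$u-2\varepsilon,\qquad\min\{u,2\varepsilon\}-\varepsilon,\qquad\min\{u,\varepsilon\}-\min\{0,u+\varepsilon\}.$$

Nodes $3$ and $4$ follow by symmetry. Let $(\tau_o,\tau_1,\tau_2,\tau_3,\tau_4):=(0,\varepsilon,2\varepsilon,-\varepsilon,-2\varepsilon)$. We can therefore fix $\beta$ and $\theta$ so that

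$$|\pi_i-\mathbf 1\{u<\tau_i\}|\le\varepsilon^3\qquad\text{whenever }|u-\tau_i|\ge\varepsilon^3.\tag{12}$$

At the optimum $u=0$, so $\bar m_1-\bar m_3\ge1-2\varepsilon^3$.

Take $K_o=1/\varepsilon$, all other $K_i=1$, and $\mu,\gamma/\mu\le\varepsilon^5$. Measure time by $t=\mu n$, and write $\dot f:=(f[n+1]-f[n])/\mu$. Then $\dot m_i=K_i(\pi_i-m_i)$, $\dot q=(\gamma/\mu)(v-q)$, and

$$\dot u=\dot m_o(U-Z)+m_o\dot U+(1-m_o)\dot Z+O(\varepsilon^4).\tag{13}$$

In particular, $u$ changes by $O(\varepsilon^4)$ per step.

### B. Proof of Proposition 1

Let $\Delta:=\max_{1\le i,j\le4}|m_i-m_j|$. Call a state a *switching state* if

$$-2\varepsilon^3\le u\le-\varepsilon^3,\qquad m_o\le\varepsilon,\qquad\Delta\le\sqrt\varepsilon,\qquad 0.2\le q\le0.8.$$

We start at such a state by taking $q=1/2$, $m_o=\varepsilon$, and a common value of $m_1,\dots,m_4$ for which $v=1/2-\varepsilon^3$.

We show that every switching state leads to the mirror image of a switching state. By symmetry, $\Delta\le\sqrt\varepsilon$ then holds infinitely often. At each such time, $\mathcal E\ge\frac12(1-2\varepsilon^3-\sqrt\varepsilon)^2\ge1/4$, as required.

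Restart the clock at a switching state, and set

$$h:=1-q(0),\qquad m(t):=1-\sqrt{1-h}\,e^{-t}.$$

Since $Z(0)=h+o(1)$, we have $m_i(0)=m(0)+o(1)$ for $1\le i\le4$. Also $h-m(0)^2=2m(0)(1-m(0))\ge k$, and $q=1-h+O(\varepsilon^5)$ for $t\le3$.

*1) Approach.* Let $T$ be the first time at which $u>-\varepsilon^3$. Before $T$, (12) gives $\pi_o,\pi_1,\pi_2\ge1-\varepsilon^3$. Thus, for $t\le\min\{T,2\}$,

$$m_o=1-(1-m_o(0))e^{-t/\varepsilon}+O(\varepsilon^3),\qquad m_1,m_2=m(t)+o(1).$$

We divide this range into three parts.

- For $t\le\varepsilon$, we have $\dot m_o\ge k/\varepsilon$ and $U-Z\le-k$. By (13), $u$ decreases.
- For $\varepsilon\le t\le\sqrt\varepsilon$, we have $m_o\ge1/2$, $U\le h-k$, and $Z=h+o(1)$. Hence $u\le-k$.
- For $t\ge\sqrt\varepsilon$, we have $1-m_o=O(\varepsilon^3)$. Hence $u=U-h+O(\varepsilon^3)=m(t)^2-h+o(1)$. Moreover, $\dot U\ge k$ before $T$.

It follows that $T=t_*+o(1)$, where $m(t_*)^2=h$. Since $h\in[0.2,0.8]$, we have $0.48<t_*<1.45$. The three cases also show that $u>-3\varepsilon$ for a total time of only $O(\varepsilon)$ before $T$. At all other times before $T$, (12) gives $\pi_1,\dots,\pi_4\ge1-\varepsilon^3$. Consequently,

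$$\Delta(t)\le e^{-t}\sqrt\varepsilon+O(\varepsilon)\quad(t\le T),\qquad\text{and so}\qquad\Delta(T)\le0.8\sqrt\varepsilon .$$

*2) Crossing.* Consider $T\le t\le T+\varepsilon^{5/2}$, for as long as $u<\varepsilon^3$. Since $\dot m_o\ge-1/\varepsilon$, we have $1-m_o=O(\varepsilon^{3/2})$. Hence $\dot m_o\le(1-m_o)/\varepsilon=o(1)$. Each of $m_1,\dots,m_4$ equals $\sqrt h+o(1)$, so $U<Z$. By (12), we still have $\dot U\ge k$. Therefore (13) gives $\dot u\ge k-o(1)$.

Thus $u$ enters $[\varepsilon^3,2\varepsilon^3]$ by time $T+O(\varepsilon^3)$. At that time, $m_o\ge1-\varepsilon$ and $\Delta\le\sqrt\varepsilon$.

*3) Tolls.* Throughout both stages, $u\le2\varepsilon^3$ and $m_1,\dots,m_4\ge m(0)-o(1)$. Hence

$$m(0)^2-o(1)\le v\le h+o(1),$$

while $q$ changes by $o(1)$. If $q(0)\ge0.79$, then $v<0.22$, so $q$ decreases. If $q(0)\le0.21$, then $v\ge(1-\sqrt{0.21})^2-o(1)>0.29$, so $q$ increases. In these two cases, and also when $0.21<q(0)<0.79$, the value of $q$ stays in $[0.2,0.8]$.

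The state reached in stage 2 is therefore the mirror image of a switching state. ∎
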